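# Testing Homogeneity of High-Dimensional Covariance Matrices without Fourth Moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** Frobenius-norm tests for the equality of high-dimensional covariance matrices are usually justified under four or eight moments. We show that fewer suffice in the independent component model. A weighted U-statistic has a normal null limit under moments of order $r\in(2,4]$ and explicit conditions linking $r$, the spectrum and the design. The number of groups may diverge while the group sizes stay bounded. For $K$ balanced groups of size $n$, with bounded spectral norm, $\mathrm{tr}\,\Sigma^2$ of order $p$, and $p\asymp(n\sqrt K)^\gamma\to\infty$, uniformly integrable moments of order $2+2/(1+\gamma)$ are enough. In particular, for fixed $K$ and $p\asymp n$, the Frobenius statistic of Zheng, Lin, Guo and Yin (2020) keeps its normal limit under three moments; it loses this limit for Student $t_3$ components. We also obtain the asymptotic power and add a screening term for sparse alternatives. Finally, for well-conditioned covariance matrices and components that may have different laws, we determine the minimax separation rate up to constants. Over this class, no test attains the Gaussian rate when $r<2+2/(1+\gamma)$.

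*Key words and phrases:* Asymptotic normality, heavy tails, high-dimensional covariance matrix, homogeneity test, minimax rate, power enhancement.

## 1. Introduction

Equality of covariance matrices is a working assumption in discriminant analysis and the analysis of variance. In genomics and finance, it has to be checked on data that have many variables, many groups and heavy tails. It is therefore useful to know how many moments a homogeneity test needs.

Schott (2007) studied a Frobenius-norm test for Gaussian populations. For two general populations, Li and Chen (2012) used a U-statistic under eight moments, and Cai, Liu and Xia (2013) used a maximum statistic. Zheng et al. (2020) combined the two types of statistic for a fixed number $K$ of groups, with sample sizes proportional to the dimension $p$. Their Theorem 1 gives a normal null limit for the Frobenius term under four moments. For the combined statistic, it imposes the conditions of Cai, Liu and Xia (2013), which restrict the dependence and, in this regime, ask for more than eight moments.

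Later work has mainly relaxed other assumptions. Mei, Wang and Yao (2024) let $K$ grow with $p$ and the sample sizes. Their extension to dimensionality hypotheses (Mei, Wang and Yao, 2026) assumes eight moments, sample sizes of order $p$, and $K=o(p^2)$. Zhang, Wang and Zhu (2022) and Wang (2026) calibrate covariance tests by non-normal reference laws; the latter verifies its conditions for independent components with eight moments.

Infinite fourth moments have been studied in one-sample problems. Heiny and Kleemann (2023) treat the Frobenius norm of a sample covariance matrix with i.i.d. data entries. For sample correlation matrices with i.i.d. data entries, Li et al. (2024) identify tail index three as the boundary for the central limit theorem of linear spectral statistics. Chen, Pan and Wang (2026) and Heiny, Hu and Seo (2026) study the corresponding transition for the trace of the squared sample correlation matrix. These are the closest precedents for the transition found here. On the minimax side, Cai and Ma (2013) obtain the one-sample Gaussian rate, and Li et al. (2023) obtain heavy-tailed rates for changes in a mean.

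This paper makes three contributions, all within the independent component model.

(i) We prove a null limit theorem under $r\in(2,4]$ moments, a mild design condition and a Lyapunov condition. The groups may have different unknown means, mixing matrices and component laws. In the regime of Zheng et al. (2020), with bounded spectral norm and $\mathrm{tr}\,\Sigma^2\asymp p$, uniformly integrable third moments suffice for their own Frobenius statistic. No smaller order does.

(ii) When the covariance matrices are of comparable size, the asymptotic power is the same as for Gaussian data. A median-based screening term can be added under the same moments, provided $\log(Kp)$ is small relative to the group sizes.

(iii) For well-conditioned covariance matrices, we find the minimax separation rate for all $K,p\ge2$, all sample sizes of at least four, and all weights. When the components may have different laws, this shows that our moment exponent cannot be lowered by any test that retains the Gaussian rate.

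Section 2 gives the test and its properties, and Section 3 discusses their scope. The proofs are in the Supplementary Material that follows.

## 2. Testing the homogeneity of multiple covariance matrices

### 2.1 The test statistic

Group $k=1,\dots,K$ consists of $n_k\ge4$ independent vectors $x_{ki}\in\mathbb R^p$ with mean $\mu_k$ and covariance matrix $\Sigma_k=(\sigma_{kst})$. Let $\nu_k=n_k-1$, and let $S_k$ be the sample covariance matrix with divisor $\nu_k$. The null hypothesis is
$$H_{0K}:\ \Sigma_1=\cdots=\Sigma_K=\Sigma,$$
with $\Sigma\neq0$ unknown. We write $\|A\|_r$ for the Schatten norm, so that $\|A\|_2$ is the Frobenius norm and $\|A\|_\infty$ the spectral norm. The Frobenius inner product is $\langle\cdot,\cdot\rangle$.

Choose weights $\omega_{kl}=\omega_{lk}\ge0$ with $\sum_{k<l}\omega_{kl}=1$ and $d_k=\sum_{l\ne k}\omega_{kl}>0$. The departure from $H_{0K}$ is measured by
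$$\theta=\sum_{k<l}\omega_{kl}\|\Sigma_k-\Sigma_l\|_2^2 .$$
For a pair $e=\{i,j\}$ of observations in group $k$, put $H_e=(x_{ki}-x_{kj})(x_{ki}-x_{kj})^T/2$. Let $\hat\psi_{kl}$ be the average of $\langle H_e,H_{e'}\rangle$ over disjoint pairs $e$ in group $k$ and $e'$ in group $l$. These are the unbiased estimators of $\psi_{kl}=\mathrm{tr}(\Sigma_k\Sigma_l)$ used by Li and Chen (2012). For $k\ne l$, $\hat\psi_{kl}=\mathrm{tr}(S_kS_l)$. Define
$$U_K=\sum_{k<l}\omega_{kl}(\hat\psi_{kk}+\hat\psi_{ll}-2\hat\psi_{kl}),\qquad \hat\psi=\frac12\sum_kd_k\hat\psi_{kk},$$
$$\tau^2=4\sum_k\frac{d_k^2}{n_k(n_k-3)}+8\sum_{k<l}\frac{\omega_{kl}^2}{\nu_k\nu_l},\qquad Z_{K1}=\frac{U_K}{\tau\hat\psi},$$
with $Z_{K1}=0$ if $\hat\psi=0$.

Following Fan, Liao and Yao (2015) and Zheng et al. (2020), we add a screening term. Ours uses the median-of-means device (see Devroye et al., 2016). Split each group into $J=\lceil\log(Kp)\rceil$ blocks of nearly equal size. Let $m_{kst}$ be a median of the $(s,t)$ entries of the $J$ block sample covariance matrices in group $k$. For a moment order $r$ and a tuning parameter $\kappa$, set $\varepsilon_k=\kappa(J/n_k)^{1-2/r}$ and
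$$Z_{K2}=p\,I\Big\{|m_{kst}-m_{lst}|>\varepsilon_k\sqrt{m_{kss}m_{ktt}}+\varepsilon_l\sqrt{m_{lss}m_{ltt}}\ \text{ for some }k,l,s,t\Big\}.$$
We set $Z_{K2}=0$ if some $n_k<2J$. The combined statistic is $Z_K=Z_{K1}+Z_{K2}$.

### 2.2 Limiting distributions

Limits are taken along a sequence of problems in which $r\in(2,4]$ and $M$ below are fixed, and everything else may vary. Put
$$h_r=\Big\{\sum_kn_k^2\Big(\frac{d_k}{n_k^2}\Big)^{r/2}\Big\}^{2/r},\qquad h_\infty=\max_k\frac{d_k}{n_k^2},\qquad L_r=\frac{h_r\|\Sigma\|_r^2}{h_4\|\Sigma\|_2^2}.$$

**(A1)** $x_{ki}=\mu_k+\Gamma_kw_{ki}$, where $\Gamma_k\Gamma_k^T=\Sigma_k$ and $\Gamma_k$ need not be square. All components $w$ of all the vectors $w_{ki}$ are independent, with $Ew=0$, $Ew^2=1$ and $E|w|^r\le M$. Their laws may differ.

**(A2)** $h_\infty/h_4\to0$.

**(A3)** Either $L_r\to0$, or else $r<4$, $L_r=O(1)$ and the variables $|w|^r$ are uniformly integrable.

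**(A4)** $\max_k\varepsilon_k\to0$ and $\kappa\ge\kappa_0$, where $\kappa_0\ge1$ is a sufficiently large constant depending only on $(r,M)$.

Assumption (A2) holds whenever $\min_kn_k\to\infty$, because $h_4\ge d_k/n_k$. Call the design *balanced* if $n_k\asymp n$ and $d_k\asymp1/K$ uniformly in $k$. In that case (A2) says only that $Kn^2\to\infty$. In (A4), a slowly diverging $\kappa$ avoids any need to know $M$.

**Theorem 1.** *Under $H_{0K}$ and (A1)–(A3),*
$$Z_{K1}\xrightarrow{d}N(0,1).$$
*If (A4) also holds, then $P(Z_{K2}=0)\to1$ and $Z_K\xrightarrow{d}N(0,1)$.*

**Remark 1.** For $r=4$, (A3) reads $\mathrm{tr}\,\Sigma^4=o\{(\mathrm{tr}\,\Sigma^2)^2\}$, and no relation between $p$ and $(K,n_1,\dots,n_K)$ is needed. Some spectral condition of this kind is necessary. For two Gaussian samples with $\Sigma=\mathbf 1\mathbf 1^T$, the problem is one-dimensional and $Z_{K1}\xrightarrow{d}\chi_1^2-1$. Thus the option $\mathrm{tr}\,\Sigma^q=O(p^q)$ in Assumption (A1) of Zheng et al. (2020) does not by itself give normality.

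In a balanced design, $h_r\asymp(Kn^2)^{2/r-1}$. If also
$$\|\Sigma\|_\infty=O(1),\qquad \mathrm{tr}\,\Sigma^2\asymp p,\tag{2.1}$$
then $L_r^r\asymp(n\sqrt K)^{4-r}/p^{r-2}$. This gives the following corollary.

**Corollary 1.** *Suppose that $H_{0K}$ and (2.1) hold, the design is balanced, $Kn^2\to\infty$, and $p\ge c(n\sqrt K)^\gamma$ for constants $c,\gamma>0$. If (A1) holds with*
$$r=2+\frac2{1+\gamma}$$
*and the $|w|^r$ are uniformly integrable, then $Z_{K1}\xrightarrow{d}N(0,1)$.*

After rearrangement, the statistic $\hat\sigma_K^{-1}(T_{K1}-\hat\mu_{K1}-\hat\mu_K)$ of Zheng et al. (2020) is
$$Z^*=\frac{\sum_{k<l}\omega_{kl}(\tilde\psi_k+\tilde\psi_l-2\hat\psi_{kl})}{\tilde\tau\{\mathrm{tr}S^2-(\mathrm{tr}S)^2/\nu\}}.$$
Here $\nu=\sum_k\nu_k$, $S=\sum_k\nu_kS_k/\nu$, and $\tilde\tau$ is $\tau$ with $n_k(n_k-3)$ replaced by $\nu_k^2$. With $Q_k=\sum_i(|x_{ki}-\bar x_k|^2-\mathrm{tr}S_k)^2$,
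$$\tilde\psi_k=\mathrm{tr}S_k^2-\frac{n_k^2-n_k-1}{n_k\nu_k^2}(\mathrm{tr}S_k)^2-\frac{Q_k}{(n_k-2)^2}+\frac{n_k}{(n_k+2)^2}\Big\{\mathrm{tr}S_k^2-\frac{(\mathrm{tr}S_k)^2}{n_k-2}\Big\}.$$

**Proposition 1.** *Let $K$ be fixed and $n_k\asymp p\to\infty$. Under $H_{0K}$ and (A1) with $r>8/3$,*
$$Z^*=\{1+o_P(1)\}Z_{K1}+o_P(1).$$
*In particular, $Z^*\xrightarrow{d}N(0,1)$ if (2.1) holds and the $|w|^3$ are uniformly integrable.*

**Proposition 2.** *Let $K=2$, $n_1=n_2=p\to\infty$ and $\Gamma_1=\Gamma_2=I_p$, and let the components be i.i.d. standardized Student $t_3$ variables. Then neither $Z_{K1}$ nor $Z^*$ converges in law to $N(0,1)$.*

The $t_3$ law has all moments of order below three. Hence the order three in Proposition 1 is sharp, even for i.i.d. components.

### 2.3 Power comparison

Under alternatives, $\Sigma$ denotes any nonzero matrix such that, for a constant $c>0$,
$$\Sigma_k\preceq\Sigma\quad\text{and}\quad\mathrm{tr}\,\Sigma_k^2\ge c\,\mathrm{tr}\,\Sigma^2\qquad\text{for all }k,\tag{2.2}$$
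and (A3) refers to this matrix. For fixed $K$, one may take $\Sigma=\sum_k\Sigma_k$ whenever the $\mathrm{tr}\,\Sigma_k^2$ have the same order. Let $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$ and
$$\bar\psi=\frac12\sum_kd_k\psi_{kk},\qquad\sigma_A^2=4\sum_k\frac{d_k^2\psi_{kk}^2}{n_k(n_k-3)}+8\sum_{k<l}\frac{\omega_{kl}^2\psi_{kl}^2}{\nu_k\nu_l}.$$

**Theorem 2.** *Assume (2.2) and (A1)–(A3).*

*(i) For each $\alpha\in(0,1)$,*
$$P(Z_K>z_{1-\alpha})\ge P(Z_{K1}>z_{1-\alpha})=\Phi\Big(\frac{\theta-z_{1-\alpha}\tau\bar\psi}{\sigma_A}\Big)+o(1).$$

*(ii) If (A4) also holds and, for some $k,l,s,t$,*
$$|\sigma_{kst}-\sigma_{lst}|>2\big(\varepsilon_k\sqrt{\sigma_{kss}\sigma_{ktt}}+\varepsilon_l\sqrt{\sigma_{lss}\sigma_{ltt}}\big),$$
*then $P(Z_K>z_{1-\alpha})\to1$.*

The formula in (i) does not involve the component laws, so heavy tails cost no first-order power under (A3).

We next compare with all possible tests. Let $\mathcal P$ be the class of distributions satisfying (A1) and $I_p/2\preceq\Sigma_k\preceq2I_p$ for all $k$. For a set of alternatives $\mathcal A\subset\mathcal P$, define
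$$\mathcal R(\mathcal A)=\inf_\phi\Big\{\sup_{P\in\mathcal P\cap H_{0K}}E_P\phi+\sup_{P\in\mathcal A}E_P(1-\phi)\Big\},$$
where $\phi$ ranges over all tests and an empty supremum is zero.

**Theorem 3.** *Fix $r\in(2,4]$ and $M\ge3$, and put*
$$\rho_r=p\,h_4+p^{2/r}h_r .$$

*(i) For each $\epsilon\in(0,1)$, there are $c_1,C_1>0$, depending only on $(r,M,\epsilon)$, such that for all $K,p\ge2$, all $n_k\ge4$ and all weights,*
$$\mathcal R(\theta\ge c_1\rho_r)\ge1-\epsilon,\qquad\mathcal R(\theta\ge C_1\rho_r)\le\epsilon .$$
*The second bound is attained by rejecting when $U_K>C_1\rho_r/2$.*

*(ii) If all $n_k=n$, $Kp\to\infty$ and $\log(Kp)\le n$, then*
$$\mathcal R\Big(\max_{k,l,s,t}|\sigma_{kst}-\sigma_{lst}|\ge\tfrac18\{\log(Kp)/n\}^{1-2/r}\Big)\to1 .$$

**Remark 2.** The proof shows that $ph_4$ is the minimax rate for Gaussian data. On $\mathcal P$ we have $\rho_r\asymp ph_4(1+L_r)$, so the Gaussian rate is attainable exactly when $L_r=O(1)$. In a balanced design,
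$$\rho_r\asymp\frac{p}{n\sqrt K}+\frac{p^{2/r}}{(n\sqrt K)^{2-4/r}} .$$
If $p\asymp(n\sqrt K)^\gamma\to\infty$, the second term is of larger order exactly when $r<2+2/(1+\gamma)$. For fixed $K$ and $n\asymp p$, the rate is $1+p^{6/r-2}$. Part (ii) shows that, for equal group sizes and bounded $\kappa$, the screening threshold has the optimal order.

## 3. Concluding remarks

In a balanced design, the moment order needed for Gaussian performance decreases with the dimension and increases with $n\sqrt K$. It ranges from four to two, and equals three in the proportional regime with fixed $K$.

The results rely on independent components, and the limit theorems exclude dominant eigenvalues. The screening term differs from that of Zheng et al. (2020), and we make no claim about theirs under weaker moments. The test in Theorem 3(i) uses knowledge of $(r,M)$. The heavy-tailed lower bounds use different laws for different coordinates, so the minimax rate for i.i.d. components is not determined here. We have not studied finite-sample accuracy.

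## Supplementary Material

### S1. Notation and moment inequalities

Throughout, (A1) holds, $q=r/2\in(1,2]$, and $\Sigma$ satisfies $\Sigma_k\preceq\Sigma$ for all $k$. Then $\Gamma_k=\Sigma^{1/2}V_k$ with $\|V_k\|_\infty\le1$. Put $\psi=\mathrm{tr}\,\Sigma^2$ and $\eta_r=h_r\|\Sigma\|_r^2$, so that $L_r=\eta_r/(h_4\psi)$. Constants $C$ depend only on $(r,M)$. The Euclidean norm of a vector or array is $|\cdot|$.

All the statistics are location invariant, so we take $\mu_k=0$. Observations are labelled $a=(k,i)$ and components $u=(a,s)$. We write $\gamma_u$ for the $s$th column of $\Gamma_k$. We use the standard inequalities $\sum_s|A_{ss}|^q\le\|A\|_q^q$ and $\sum_{s,t}|A_{st}|^r\le\|A\|_r^r$.

The number $h_r$ is the $\ell^q$ norm of a vector with $n_k^2$ entries equal to $d_k/n_k^2$ for each $k$. These entries sum to 2. Hence
$$h_4\le h_r\le2,\qquad h_r^q\le2h_\infty^{q-1},\qquad (h_4/h_r)^q\le(h_\infty/h_4)^{2-q}.$$
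Thus (A2) implies $h_r\to0$. Since $p^{-1/2}\le L_4\le L_rh_4/h_r$, (A2) and (A3) imply
$$L_4\to0,\qquad p\to\infty.\tag{S1}$$

Call a positive semidefinite $K\times K$ matrix $\Lambda=(\lambda_{kl})$ *admissible* if $\lambda_{kk}\le d_k$ and $|\lambda_{kl}|\le\omega_{kl}$ for $k\ne l$. Define
$$U(\Lambda)=\sum_{k,l}\lambda_{kl}\hat\psi_{kl},\qquad\theta(\Lambda)=\sum_{k,l}\lambda_{kl}\psi_{kl},\qquad\Delta_k=\sum_l\lambda_{kl}\Sigma_l .$$
The matrix $\Lambda_0$ with diagonal entries $d_k$ and off-diagonal entries $-\omega_{kl}$ is admissible and gives $U_K$ and $\theta$. For admissible $\Lambda$,
$$\sum_{k,l}|\lambda_{kl}|^q(n_kn_l)^{1-q}\le\sum_kn_k^{2-2q}\sum_l|\lambda_{kl}|^q\le2h_r^q,\tag{S2}$$
$$\sum_k\|\Delta_k\|_2^2/d_k\le2\theta(\Lambda).\tag{S3}$$
To see (S3), note that $0\preceq\Lambda\preceq2\,\mathrm{diag}(d_k)$ by diagonal dominance. Hence $\Lambda\,\mathrm{diag}(d_k)^{-1}\Lambda\preceq2\Lambda$. Apply this to each vector $(\sigma_{kst})_{k\le K}$ and sum over $s,t$.

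**Lemma 1.** *Let $\xi_u,\zeta_u$ be centered functions of $w_u$ with $L^q$ norms at most one. Let $F_u$ be a linear combination of products $w_vw_{v'}$ with $u,v,v'$ distinct. Then, for deterministic coefficients,*
$$E\Big|\sum_uc_u\xi_u\Big|^q\le2\sum_u|c_u|^q,\qquad E\Big|\sum_{u\ne v}c_{uv}\xi_u\zeta_v\Big|^q\le C\sum_{u\ne v}|c_{uv}|^q,$$
$$E\Big|\sum_u\xi_uF_u\Big|^q\le C\sum_u(EF_u^2)^{q/2}.$$

*Proof.* The first bound is the inequality of von Bahr and Esseen (1965): $E|\sum X_u|^q\le2\sum E|X_u|^q$ for independent centered variables and $1\le q\le2$.

For the others we use standard decoupling (de la Peña and Giné, 1999). Put each index in a set $\mathcal I$ independently with probability $1/2$. The second sum equals $4E_{\mathcal I}\sum_{u\in\mathcal I,v\notin\mathcal I}c_{uv}\xi_u\zeta_v$. Use Jensen's inequality, and apply the first bound twice, the first time conditionally on the variables outside $\mathcal I$.

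The third sum equals $8E_{\mathcal I}\sum_{u\in\mathcal I}\xi_uF_u^{\mathcal I}$, where $F_u^{\mathcal I}$ keeps the monomials with both indices outside $\mathcal I$. Apply the first bound conditionally. By orthogonality of the monomials, $E|F_u^{\mathcal I}|^q\le(EF_u^2)^{q/2}$. ∎

### S2. The leading term

The statistic $U(\Lambda)$ is a quartic polynomial in the $w_u$. Let $W(\Lambda)$ be the sum of its terms that are products of four distinct variables.

We use the following consequence of Proposition 1.6 and Theorem 1.10 of Nourdin, Peccati and Reinert (2010). Let $F$ be a sequence of symmetric four-way arrays that vanish on diagonals, with $24|F|^2\to1$. Let $F_{[j]}$ be $F$ viewed as a matrix whose rows are labelled by its first $j$ indices. If $\|F_{[j]}^TF_{[j]}\|_2\to0$ for $j=1,2,3$, then
$$\sum F(u_1,\dots,u_4)\,w_{u_1}\cdots w_{u_4}\xrightarrow{d}N(0,1)$$
for independent standardized variables with uniformly bounded moments of some order above two. Triangular arrays are covered by placing their rows on disjoint blocks of one sequence.

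**Lemma 2.** *For admissible $\Lambda$, $EW(\Lambda)^2\le Ch_4^2\psi^2$. If (2.2) and (A2) hold and $L_4\to0$, then $\sigma_A\asymp h_4\psi$, $EW(\Lambda_0)^2/\sigma_A^2\to1$, and $W(\Lambda_0)/\sigma_A\xrightarrow{d}N(0,1)$.*

*Proof. Step 1: representation.* Let $g=(x_a^Tx_b)$ be the Gram matrix of all the observations. We use two kinds of orthogonal projection:

- $P_{kk}$ projects onto the symmetric matrices supported on block $(k,k)$ with zero diagonal and zero row sums. Its rank is $n_k(n_k-3)/2$.
- For $k<l$, $P_{kl}$ projects onto the symmetric matrices supported on blocks $(k,l)$ and $(l,k)$ with zero row sums. Its rank is $\nu_k\nu_l$.

These projections are mutually orthogonal. For $k<l$, centering the block gives $2\hat\psi_{kl}=|P_{kl}g|^2/(\nu_k\nu_l)$.

Within a group of size $n$, $\hat\psi_{kk}$ is the average of $(g_{ii'}-g_{ij'}-g_{ji'}+g_{jj'})^2/4$ over distinct indices. Each contrast is an inner product of $g$ with a matrix in the range of $P_{kk}$, so we may replace $g$ by $\tilde g=P_{kk}g$. The sums of $\tilde g_{ii'}^2$, $\tilde g_{ii'}\tilde g_{ij'}$ and $\tilde g_{ii'}\tilde g_{jj'}$ over distinct indices are $|\tilde g|^2$, $-|\tilde g|^2$ and $2|\tilde g|^2$. With $(n)_j$ the falling factorial,
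$$\hat\psi_{kk}=|\tilde g|^2\Big\{\frac1{(n)_2}+\frac2{(n)_3}+\frac2{(n)_4}\Big\}=\frac{|\tilde g|^2}{n(n-3)}.$$
This is the U-centering of Székely and Rizzo (2014). Therefore $U(\Lambda)=\langle g,Bg\rangle$, where
$$B=\sum_k\frac{\lambda_{kk}P_{kk}}{n_k(n_k-3)}+\sum_{k<l}\frac{\lambda_{kl}P_{kl}}{\nu_k\nu_l}.$$
By (S2) with $q=2$, $|B|\le Ch_4$. Since $|\lambda_{kl}|\le\sqrt{d_kd_l}$, the operator norm of $B$ is at most $Ch_\infty$.

Writing $u_j=(a_j,s_j)$, we obtain $U(\Lambda)=\sum f(u_1,\dots,u_4)w_{u_1}\cdots w_{u_4}$ with
$$f(u_1,\dots,u_4)=B(a_1,a_2;a_3,a_4)\,(\gamma_{u_1}^T\gamma_{u_2})(\gamma_{u_3}^T\gamma_{u_4}).$$
Let $\tilde f$ be the symmetrization of $f$, and let $F$ be $\tilde f$ with all entries having a repeated index set to zero. Then $F$ is the kernel of $W$, and
$$EW^2=24|F|^2\le24|f|^2\le24|B|^2\psi^2.$$

*Step 2: variance.* Let $\Lambda=\Lambda_0$. The ranks of the projections give $8|f|^2=\sigma_A^2$, and (2.2) gives $\sigma_A\asymp h_4\psi$.

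The array $f$ vanishes if $u_1=u_2$ or $u_3=u_4$. Its entries with $u_1=u_3$ have sum of squares at most
$$|B|^2\max_a\sum_s(\gamma_{(a,s)}^T\Sigma\gamma_{(a,s)})^2\le|B|^2\,\mathrm{tr}\,\Sigma^4.$$
The same bound holds for the three other coincidences. Hence $|F-\tilde f|^2\le4|B|^2\,\mathrm{tr}\,\Sigma^4=o(\sigma_A^2)$.

The array $f$ is invariant under the eight permutations that preserve the pairing $\{12\},\{34\}$. Therefore $24|\tilde f|^2=8|f|^2+16\langle f,f'\rangle$, where $f'$ is $f$ with its second and third indices exchanged. In $\langle f,f'\rangle$, summing over $s_1,\dots,s_4$ gives the trace of a product of four of the $\Sigma_k$. By Hölder's inequality, this trace is at most $\mathrm{tr}\,\Sigma^4$ in absolute value. The Cauchy–Schwarz inequality gives $|\langle f,f'\rangle|\le|B|^2\,\mathrm{tr}\,\Sigma^4=o(\sigma_A^2)$. Thus $EW^2/\sigma_A^2\to1$.

*Step 3: contractions.* The array $f$ is obtained from $B\otimes\Sigma\otimes\Sigma$ by applying, in each of its four positions, a block-diagonal matrix with blocks $V_k^T$. That matrix has norm at most one. Split the positions into two nonempty sets and view each array as a matrix. The operator norm of $f$ is then at most the product of those of $B$ and $\Sigma\otimes\Sigma$ for the same split.

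For the split $12|34$, this product is at most $Ch_\infty\psi$. Every other split separates the two indices of at least one copy of $\Sigma$, so the product is at most $|B|\,\|\Sigma\|_\infty\|\Sigma\|_2\le Ch_4\psi L_4^{1/2}$. Both bounds are $o(\sigma_A)$. They pass to $\tilde f$ by averaging, and to $F$ by Step 2. Hence
$$\|F_{[j]}^TF_{[j]}\|_2\le\|F_{[j]}\|_\infty|F|=o(\sigma_A^2),$$
and the quoted result applies to $F/\sigma_A$. ∎

### S3. The remainder

**Lemma 3.** *For admissible $\Lambda$, the remainder $R=U(\Lambda)-\theta(\Lambda)-W(\Lambda)$ satisfies*
$$\|R\|_{L^q}\le C\big\{\eta_r+\sqrt{\eta_r\theta(\Lambda)}\big\}.$$
*Under (A2) and (A3), $\|R\|_{L^q}=o\{h_4\psi+\theta(\Lambda)\}$.*

*Proof. Step 1: decomposition.* Put $\xi_u=w_u^2-1$ and $D_a=\sum_s\xi_{(a,s)}\gamma_{(a,s)}\gamma_{(a,s)}^T$. For a pair $e=\{a,b\}$ in group $k$,
$$H_e=\Sigma_k+(D_a+D_b)/2+O_e,$$
where the entries of $O_e$ are linear combinations of products of two distinct components. Let $\bar O_l$ be the average of $O_e$ over the pairs in group $l$, and let $\bar O_l^{(a)}$ be the average over those not containing $a$.

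Substitute this decomposition in $U(\Lambda)$. The terms $\langle O_e,O_{e'}\rangle$ make up exactly $W$, because $e$ and $e'$ are disjoint. Hence $R=R_1+2R_2+2R_3+2R_4$, where, with $k$ the group of $a$,
$$R_1=\sum_{a\ne b}c_{ab}\langle D_a,D_b\rangle,\qquad R_2=\sum_a\frac1{n_k}\sum_l\lambda_{kl}\langle D_a,\bar O_l^{(a)}\rangle,$$
$$R_3=\sum_a\frac1{n_k}\langle D_a,\Delta_k\rangle,\qquad R_4=\sum_k\langle\bar O_k,\Delta_k\rangle .$$
Here $c_{ab}=\lambda_{kk}/(n_k\nu_k)$ within group $k$, and $c_{ab}=\lambda_{kl}/(n_kn_l)$ between groups $k$ and $l$.

For a symmetric matrix $A$, and $\bar O$ equal to $\bar O_l$ or $\bar O_l^{(a)}$,
$$E\langle A,\bar O\rangle^2\le4n_l^{-1}\|\Sigma^{1/2}A\Sigma^{1/2}\|_2^2.\tag{S4}$$
Indeed, the left side does not depend on the component laws, so we may take them Gaussian. The $D$ and $O$ parts of a sample covariance matrix are uncorrelated. The left side is therefore at most the Wishart variance $2\,\mathrm{tr}\{(\Sigma_lA)^2\}/(n'-1)$, where $n'\ge n_l-1$ is the number of observations used.

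*Step 2: the four bounds.* We have $\sum_{s,t}|(\Gamma_k^T\Gamma_l)_{st}|^r\le\|\Sigma\|_r^r$. Lemma 1 and (S2) give
$$E|R_1|^q\le C\|\Sigma\|_r^r\sum_{a\ne b}|c_{ab}|^q\le C\eta_r^q .$$

Next, $R_2=\sum_u\xi_uF_u$ with $F_u=n_k^{-1}\sum_l\lambda_{kl}\gamma_u^T\bar O_l^{(a)}\gamma_u$. By (S4) and the independence of the groups,
$$EF_u^2\le4n_k^{-2}(\gamma_u^T\Sigma\gamma_u)^2\sum_l\lambda_{kl}^2/n_l .$$
Also $\sum_s(\gamma_{(a,s)}^T\Sigma\gamma_{(a,s)})^q\le\|\Sigma\|_r^r$. Since $q/2\ge q-1$, Lemma 1 and (S2) give
$$E|R_2|^q\le C\|\Sigma\|_r^r\sum_{k,l}|\lambda_{kl}|^qn_k^{1-q}n_l^{-q/2}\le C\eta_r^q.\tag{S5}$$

For $R_3$, Hölder's inequality gives $\|\Gamma_k^T\Delta_k\Gamma_k\|_q\le\|\Sigma\|_r\|\Delta_k\|_2$, because $1/q-1/2\le1/r$. By Lemma 1, the Cauchy–Schwarz inequality and (S3),
$$E|R_3|^q\le C\|\Sigma\|_r^q\sum_kn_k^{1-q}d_k^{q/2}\big(\|\Delta_k\|_2^2/d_k\big)^{q/2}\le C\{\eta_r\theta(\Lambda)\}^{q/2}.$$

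Finally, (S3), (S4) and $d_k/n_k\le h_4$ give
$$ER_4^2\le8h_4\|\Sigma\|_\infty^2\theta(\Lambda)\le8\eta_4\theta(\Lambda).$$
As $\eta_4\le\eta_r$, the first assertion follows. So does the second when $L_r\to0$.

*Step 3: the boundary case.* Suppose that $L_r=O(1)$ and the $|w|^r$ are uniformly integrable. For $T\ge1$, write $\xi_u=\xi_u'+\xi_u''$, where $\xi_u'$ is the centered version of $w_u^2I\{|w_u|\le T\}$. Then $|\xi_u'|\le T^2$ and $\|\xi_u'\|_{L^q}\le C$. Moreover, $\delta(T)=\sup\|\xi_u''\|_{L^q}$, with the supremum taken over the whole sequence, tends to zero as $T\to\infty$.

Expand $R_1$, $R_2$ and $R_3$ in $\xi'$ and $\xi''$. The bounds of Step 2 use only that each factor is a centered function of one component, and they scale with its norm. Apply them with exponent 2 to the terms containing only $\xi'$, and with exponent $q$ to the rest. This gives
$$\frac{\|R\|_{L^q}}{h_4\psi+\theta(\Lambda)}\le CT^4\big(L_4+L_4^{1/2}\big)+C\delta(T)\big(L_r+L_r^{1/2}\big).$$
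Take the limit along the sequence using (S1), and then let $T\to\infty$. ∎

Since $\eta_r\le h_r\psi$ and $\theta(\Lambda)\le4\psi$, Lemmas 2 and 3 also give, for every admissible $\Lambda$,
$$E|U(\Lambda)-\theta(\Lambda)|\le Ch_r^{1/2}\psi.\tag{S6}$$

### S4. Proofs of Theorems 1 and 2

Taking $\Lambda=\mathrm{diag}(d_k)$ in (S6) shows that $\hat\psi/\bar\psi\to1$ in probability. By Lemmas 2 and 3,
$$U_K=\theta+W+o_P(\sigma_A+\theta),\qquad W/\sigma_A\xrightarrow{d}N(0,1),\qquad\tau\bar\psi\asymp\sigma_A.\tag{S7}$$
Under $H_{0K}$, $\theta=0$ and $\sigma_A=\tau\bar\psi$. This proves the first part of Theorem 1.

For Theorem 2(i), it suffices to consider subsequences along which $\theta/\sigma_A$ is bounded or tends to infinity. In the first case, (S7) gives the formula. In the second, both sides tend to one.

We turn to the screening term. The Marcinkiewicz–Zygmund inequality gives $\|\sum c_uw_u\|_{L^r}\le C|c|$. Hence $\|(H_e)_{st}\|_{L^q}\le C\sqrt{\sigma_{kss}\sigma_{ktt}}$ for $e$ in group $k$. The sample covariance matrix of a block of size $m$ is the average, over all orderings of the block, of a mean of $\lfloor m/2\rfloor$ independent matrices $H_e$. By the von Bahr–Esseen inequality, its $(s,t)$ entry has $L^q$ error at most
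$$C(J/n_k)^{1-2/r}\sqrt{\sigma_{kss}\sigma_{ktt}} .$$

By Markov's inequality, we can choose $\kappa_0$ so that this error exceeds $\frac12\varepsilon_k\sqrt{\sigma_{kss}\sigma_{ktt}}$ with probability at most $e^{-6}/4$. The probability that this happens in at least half of the blocks is at most $2^J(e^{-6}/4)^{J/2}\le(Kp)^{-3}$. Therefore, with probability at least $1-1/p$,
$$|m_{kst}-\sigma_{kst}|\le\tfrac12\varepsilon_k\sqrt{\sigma_{kss}\sigma_{ktt}}\qquad\text{for all }k,s,t.$$

Work on this event, with all $\varepsilon_k\le1$, and put $v=\varepsilon_k\sqrt{\sigma_{kss}\sigma_{ktt}}+\varepsilon_l\sqrt{\sigma_{lss}\sigma_{ltt}}$. The threshold in $Z_{K2}$ lies in $[v/2,3v/2]$, and $m_{kst}-m_{lst}$ is within $v/2$ of $\sigma_{kst}-\sigma_{lst}$. Thus $Z_{K2}=0$ under $H_{0K}$, and $Z_{K2}=p$ under the condition of Theorem 2(ii). By (S7), $Z_{K1}$ is bounded below in probability, and $p\to\infty$. Both theorems follow. ∎

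### S5. Proof of Proposition 1

Apply (S6) with equal weights $\omega$ to $\Lambda=\omega e_ke_k^T$ and to $\Lambda=\omega(e_k-e_l)(e_k-e_l)^T$, where the $e_k$ are coordinate vectors. This shows that $\hat\psi_{kl}/\psi\to1$ in probability for all $k,l$.

Fix $k$. Write $n=n_k$, $t_k=\mathrm{tr}S_k$, $b_k=\mathrm{tr}S_k^2-t_k^2/\nu_k$ and $y_i=|x_{ki}-\bar x_k|^2$. Expanding the U-statistic gives the identity of Himeno and Yamada (2014),
$$\hat\psi_{kk}=\frac{(n-1)^2\,\mathrm{tr}S_k^2}{n(n-3)}+\frac{(n-1)t_k^2}{n(n-2)(n-3)}-\frac{\sum_iy_i^2}{(n-2)(n-3)}.$$
Since $\sum_iy_i^2=Q_k+(n-2)t_k^2$, we obtain
$$\hat\psi_{kk}=\frac{(n-1)^2b_k}{n(n-3)}+\frac{t_k^2}{n(n-2)(n-3)}-\frac{Q_k}{(n-2)(n-3)}.\tag{S8}$$
In the same notation,
$$\tilde\psi_k=\Big\{1+\frac n{(n+2)^2}\Big\}b_k+O(n^{-3})t_k^2-\frac{Q_k}{(n-2)^2}.$$
Subtracting,
$$\tilde\psi_k-\hat\psi_{kk}=O(n^{-2})b_k+O(n^{-3})(t_k^2+Q_k).\tag{S9}$$

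We have $Et_k=\mathrm{tr}\,\Sigma\le\sqrt{p\psi}$, so $t_k^2=O_P(n\psi)$. Let $X_i=|x_{ki}|^2-\mathrm{tr}\,\Sigma$. As a quadratic form in $w_{ki}$, its off-diagonal part has variance at most $2\psi$. Its diagonal part has $q$th absolute moment at most $C\,\mathrm{tr}\,\Sigma^q\le Cp^{1-q/2}\psi^{q/2}$. Hence $\|X_i\|_{L^q}\le Cp^{1/q-1/2}\sqrt\psi$.

Up to a term not depending on $i$, $y_i$ equals $(1-2/n)X_i-(2/n)\sum_{j\ne i}x_{ki}^Tx_{kj}$. Therefore
$$Q_k=\sum_i(y_i-\bar y)^2+\frac{t_k^2}n\le2\Big(\sum_i|X_i|^q\Big)^{2/q}+\frac8{n^2}\sum_i\Big(\sum_{j\ne i}x_{ki}^Tx_{kj}\Big)^2+\frac{t_k^2}n .$$
The first term is $O_P(n^{4/q-1}\psi)$ and the others are $O_P(\psi)$. As $q>4/3$, we get $Q_k=o_P(n^2\psi)$. Now (S8) gives $b_k/\psi\to1$ in probability, and (S9) gives $\tilde\psi_k-\hat\psi_{kk}=o_P(\psi/n)$. Since $\tau\asymp1/n$, the numerator of $Z^*$ is $U_K+o_P(\tau\psi)$.

For the denominator, $\tilde\tau/\tau\to1$ and
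$$\mathrm{tr}S^2-\frac{(\mathrm{tr}S)^2}\nu=\frac1{\nu^2}\Big\{\sum_k\nu_k^2b_k+\sum_{k\ne l}\nu_k\nu_l\hat\psi_{kl}+\sum_k\nu_k(t_k-\mathrm{tr}S)^2\Big\}.$$
The difference $t_k-\mathrm{tr}\,\Sigma$ is the average of the $X_i$ minus the average of the $x_{ki}^Tx_{kj}$ over $i\ne j$. It is thus $O_P(p^{1/q-1/2}\sqrt\psi)$, and the last sum contributes $O_P(n^{2/q-2}\psi)=o_P(\psi)$. The denominator is therefore $\tau\psi\{1+o_P(1)\}$. The final assertion follows from Theorem 1, because $L_3=O(1)$ under (2.1). ∎

### S6. Proof of Proposition 2

Write $n=p$, and take $r\in(8/3,3)$, so that (A1) holds. By Proposition 1, it suffices to treat $Z_{K1}$. Here $\sigma_A=\tau p\to4$, $R_3=R_4=0$, and (S6) gives $\hat\psi/p\to1$ in probability. The first bound in (S5) gives $E|R_2|^q\le Cn^{2-3q/2}\to0$.

Suppose that $Z_{K1}\xrightarrow{d}N(0,1)$. By Lemma 2, $(W,R_1)/\sigma_A$ is tight, and in any subsequential limit $(X,Y)$ both $X$ and $X+Y$ are standard normal. In particular, $EY^2<\infty$. The variable $R_1$ depends only on the $|w_u|$, and by symmetry $W$ has conditional mean zero given these. Since $W$ is bounded in $L^2$, it follows that $E\{X\varphi(Y)\}=0$ for every bounded continuous $\varphi$. Thus $EXY=0$ and $1=E(X+Y)^2=1+EY^2$. We conclude that $R_1\to0$ in probability.

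Now $R_1=\sum_{s\le n}Y_s$, where the $Y_s=\sum_{a\ne b}c_{ab}\xi_{(a,s)}\xi_{(b,s)}$ are i.i.d., and $Y_1\to0$ in probability by Lemma 1. Let $Y_s'$ be independent copies. Lévy's inequality gives
$$P\big(\max_s|Y_s-Y_s'|>\tfrac12\big)\le2P\Big(\Big|\sum_s(Y_s-Y_s')\Big|>\tfrac12\Big)\to0.$$
Hence $nP(|Y_1-Y_1'|>1/2)\to0$, and so
$$nP(|Y_1|>1)\to0.\tag{S10}$$

Write $\xi_a=\xi_{(a,1)}$. For a pair $\{a,b\}$ in the first group, consider the event that $\xi_a,\xi_b\in[n,2n]$ and that, with $a',b'$ ranging over the other observations,
$$\max_{a'}\xi_{a'}<n,\qquad\Big|\sum_{a'}c_{aa'}\xi_{a'}\Big|\le\frac1{32n},\qquad\Big|\sum_{a'\ne b'}c_{a'b'}\xi_{a'}\xi_{b'}\Big|\le\frac14 .$$
For the $t_3$ law, both $P(\xi\ge n)$ and $P(n\le\xi\le2n)$ are of order $n^{-3/2}$. By Lemma 1, the two sums have $L^q$ norms $O(n^{1/q-2})$ and $O(n^{2/q-2})$. The three displayed conditions therefore hold with probability tending to one, and they are independent of $(\xi_a,\xi_b)$. So the event has probability of order $n^{-3}$.

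On this event, since $c_{aa'}=c_{ba'}$, we have $Y_1\ge2-\frac14-\frac14>1$. The events for different pairs are disjoint. Hence $\liminf nP(Y_1>1)>0$, which contradicts (S10). ∎

### S7. Proof of Theorem 3

*Upper bound.* With $\Sigma=2I_p$, Lemmas 2 and 3 give $E|U_K-\theta|\le C(\rho_r+\sqrt{\rho_r\theta})$ on $\mathcal P$. By Markov's inequality, the two error probabilities of the stated test sum to at most $C(C_1^{-1}+C_1^{-1/2})$. This is at most $\epsilon$ for large $C_1$.

*A reduction for the lower bound.* Let $P_0\in\mathcal P$ have all $\Sigma_k=I_p$. Consider a prior on $\mathcal P$ under which $\Sigma_k=I_p+A_k$, where the $A_k$ are independent and centered, with nonrandom Frobenius norms. Put $\bar\theta=\sum_kd_k\|A_k\|_2^2$. Then $E\theta=\bar\theta$ and $\theta\le2\bar\theta$. Consequently the event $\mathcal E=\{\theta\ge\bar\theta/2\}$ has prior probability at least $1/3$.

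Let $\ell,\ell'$ be the likelihood ratios, with respect to $P_0$, of two independent draws from the prior, and let $G=E_0(\ell\ell')$. By Jensen's inequality, $EG\ge1$. Let $P_1$ be the mixture under the prior conditioned on $\mathcal E$. By the Cauchy–Schwarz inequality,
$$\chi^2(P_1,P_0)=\frac{E\{(G-1)I_{\mathcal E\times\mathcal E}\}}{P(\mathcal E)^2}\le3(EG^2-1)^{1/2}.$$
Also $\mathcal R(\theta\ge\bar\theta/2)\ge1-\frac12\chi^2(P_1,P_0)^{1/2}$.

For each $b\in(0,1]$, we construct two such priors with $EG^2\le e^{8b^2}$. The first has $\bar\theta\ge bph_4/2$, and the second has $\bar\theta\ge bp^{2/r}h_r/16$. Taking $b$ small in terms of $\epsilon$ then proves the lower bound with $c_1=b/64$.

*The Gaussian prior.* Let $m=\lfloor p/2\rfloor$ and $t_k=bd_k/(n_k^2h_4)$. Then $t_k\le1/4$ and $\sum_kn_k^2t_k^2=b^2$. Take Gaussian data with
$$A_k=\sqrt{t_k}\begin{pmatrix}0&\Omega_k\\ \Omega_k^T&0\end{pmatrix},$$
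padded with zeros if $p$ is odd, where the $\Omega_k$ are independent Haar orthogonal matrices of order $m$. These distributions lie in $\mathcal P$, and $\bar\theta=2mbh_4\ge bph_4/2$. Gaussian integration gives
$$G=\prod_k\det(I_p-A_kA_k')^{-n_k/2}=\prod_k\det(I_m-t_k\Omega_k\Omega_k'^T)^{-n_k}.$$

By Molien's formula, $E\det(I_m-t\Omega)^{-N}=\sum_ja_jt^j$ for $0\le t<1$, where $a_j$ is the dimension of the space of $O(m)$-invariant homogeneous polynomials of degree $j$ in $N$ vectors. These invariants are generated by the $N(N+1)/2$ inner products (Weyl, 1946, Chapter II). The series is therefore at most $(1-t^2)^{-N(N+1)/2}$. With $N=2n_k$,
$$EG^2\le\prod_k(1-t_k^2)^{-n_k(2n_k+1)}\le\exp\Big(6\sum_kn_k^2t_k^2\Big)=e^{6b^2}.$$

*The heavy-tailed prior.* We perturb the probabilities of rare large values by random signs, in the spirit of Paninski (2008). For $0<\pi\le1/4$ and $z\in\{-1,0,1\}$, let $X_z$ be symmetric, with $|X_z|=\pi^{-1/r}$ with probability $(1+z)\pi$ and $|X_z|=1$ otherwise. Let $F_{\pi,z}$ be the law of $X_z/(EX_0^2)^{1/2}$.

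We have $E|X_z|^r\le3$ and $EX_z^2\ge1$, so the standardized $r$th absolute moment is at most 3. The variance of $F_{\pi,z}$ is $1+z\delta(\pi)$, where
$$\delta(\pi)=\frac{\pi(\pi^{-2/r}-1)}{1+\pi(\pi^{-2/r}-1)}\in\Big[\frac{\pi^{1-2/r}}4,\frac12\Big].$$
A direct calculation gives
$$\int\frac{dF_{\pi,z}}{dF_{\pi,0}}\,\frac{dF_{\pi,z'}}{dF_{\pi,0}}\,dF_{\pi,0}=1+\frac{zz'\pi}{1-\pi}.\tag{S11}$$

Set
$$\pi_k=\frac b{\sqrt p}\Big(\frac{d_k}{n_k^2h_r}\Big)^{q/2}.$$
Then $p\sum_kn_k^2\pi_k^2=b^2$, and in particular $\pi_k\le1/4$. Let the observations in group $k$ be i.i.d. with independent coordinates. Under $P_0$, each coordinate has law $F_{\pi_k,0}$. Under the prior, coordinate $s$ has law $F_{\pi_k,z_{ks}}$, where the $z_{ks}$ are independent uniform signs. All these distributions lie in $\mathcal P$, and $A_k=\delta(\pi_k)\,\mathrm{diag}(z_{ks})$. By (S11),
$$EG^2\le\prod_k\Big\{\cosh\Big(\frac{2n_k\pi_k}{1-\pi_k}\Big)\Big\}^p\le e^{8b^2}.$$
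Finally,
$$\bar\theta\ge\frac p{16}\sum_kd_k\pi_k^{2-2/q}=\frac1{16}b^{2-2/q}p^{1/q}h_r\ge\frac b{16}p^{2/r}h_r .$$
This completes the proof of (i).

*Sparse alternatives.* Let $\pi=\log(Kp)/(4n)$. Under $P_0$, all coordinates are independent with law $F_{\pi,0}$. Under the alternative, one pair $(k,s)$ is chosen uniformly at random, and coordinate $s$ of group $k$ has law $F_{\pi,-1}$. Its variance falls by $\delta(\pi)\ge\frac18\{\log(Kp)/n\}^{1-2/r}$. By (S11), the chi-square divergence of the mixture from $P_0$ is
$$\frac{(1-\pi)^{-n}-1}{Kp}\le\frac{e^{2\pi n}}{Kp}=(Kp)^{-1/2}\to0 .$$
This proves (ii). ∎
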